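# The Critical Smoothness for Bootstrap Confidence Bands in Multivariate and Partial Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the distribution of the maximal deviation of a quantile smoother, bias included, can be estimated consistently, uniformly over a Hölder ball of known order $s$ in $d$ dimensions. The smoother is a local polynomial with a Lipschitz kernel, and the design and error densities are Lipschitz and nondegenerate. At the mean square optimal bandwidth, such estimation is possible if and only if $s>d/(d+4)$. More generally, let $nh^{2s+d}\asymp(\log n)^\theta$ with $\theta\ge-1$. Then it is possible over balls of every radius if and only if $\theta<\min\{1,\,s(d+4)/d-1\}$. In this range, a bootstrap that reproduces the local moments of the bias gives uniformly asymptotically exact bands. It needs no extra derivatives and no bound on the radius. The threshold comes from the degree needed to approximate a maximum by a polynomial. In partial linear models with bounded, nondegenerate linear regressors the same results hold, with $d$ the dimension of the nonparametric part.

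*Keywords:* Bootstrap, Quantile Regression, Confidence Bands, Smoothing Bias, Moment Matching, Partial Linear Model

*JEL classification:* C14; C21

## 1 Introduction

A uniform confidence band tells us which features of a fitted quantile curve can be trusted. Its critical value should be a quantile of the largest distance between the fitted and the true curve. At the bandwidths that are best for estimation, this distance contains a bias as large as the standard error. The bias at a given point cannot be estimated uniformly consistently unless the curve is smoother than the bandwidth presupposes.

Earlier work deals with the bias in three ways.

- The first is to undersmooth. This is done in the extreme value approach of Bickel and Rosenblatt (1973), applied to quantiles by Härdle and Song (2010). It is also done in the exact bands of Giné and Nickl (2010), Bull (2012) and Chernozhukov et al. (2014).
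- The second is to estimate the bias under additional smoothness, as in Härdle and Marron (1991) and Calonico et al. (2018).
- The third is to allow for a bound on the bias, as in Sun and Loader (1994) and, for intervals, Armstrong and Kolesár (2020). This is generally conservative.

Hall and Horowitz (2013) avoid all three by pooling inconsistent bias estimates across locations. Their idea is the closest to ours, but their bands are pointwise and exclude a fraction of the locations.

Our starting point is Härdle, Ritov and Song (2009). They bootstrap the maximal deviation of a univariate quantile smoother at the optimal bandwidth, with the bias included. Their pilot is oversmoothed and must estimate the second derivative consistently. No estimator does this uniformly over curves whose second derivative is merely bounded. They treat several regressors through a partial linear model (PLM), and conjecture that an extension to general nonparametric regression exists under suitable conditions. Chao et al. (2017) obtained multivariate bands with the bias made negligible.

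This paper finds the conditions under which the bias can be included, uniformly over a Hölder ball. With $d$ regressors and smoothness $s$, a consistent bootstrap at the mean square optimal bandwidth exists exactly when
$$s>\frac d{d+4}.$$
A Lipschitz condition therefore suffices in every dimension. At or below the threshold, neither a bootstrap nor any other method recovers the critical value. We also find the corresponding boundary for bandwidths that differ from the optimal one by a logarithmic factor.

The positive result rests on one observation: the law of the maximal deviation depends on the bias only through spatial averages of polynomials of limited degree. These averages can be estimated even though the bias cannot.

Polynomial approximation and moment matching are established tools in functional estimation; see Lepski et al. (1999), Cai and Low (2011) and Han et al. (2018). Our least favourable priors adapt the Chebyshev construction of Wu and Yang (2019). We also use the square root degree approximation of the Boolean AND due to Nisan and Szegedy (1994), and the output distribution of amplitude estimation (Brassard et al., 2002). A related square root gain for maximising Hölder functions from exact function values appears in Novak (2001). The polynomial facts we need are proved below.

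Section 2 presents the bootstrap and the two main theorems. Section 3 treats PLMs. The proofs are in Section 4. The paper is theoretical and contains no numerical study.

## 2 Bootstrap confidence bands in the multivariate case

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in[0,1]^d$ and
$$Y_i=l(X_i)+\varepsilon_i,\qquad P(\varepsilon_i\le0\mid X_i)=p\in(0,1).$$
Fix a closed cube $J^*\subset(0,1)^d$ and $s>0$. Put $r=\lceil s\rceil-1$ and $\bar s=\min(s,2)$. We assume:

**(A1).** The partial derivatives of $l$ of order $r$ are Hölder continuous with exponent $s-r$ and constant $L>0$.

**(A2).** The design density $f_X(x)$ and the conditional error density $f(t|x)$ are bounded by $\lambda$ and are $\lambda$-Lipschitz in their arguments. Moreover, $f_X(x)\ge1/\lambda$ and $f(0|x)\ge1/\lambda$.

**(A3).** The kernel $K_0$ is an even Lipschitz density supported in $[-1,1]^d$.

**(A4).** The bandwidth satisfies $nh^{2s+d}\asymp(\log n)^\theta$ for a fixed $\theta\ge-1$.

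Let $\mathcal P$ be the class of laws satisfying (A1) and (A2). We take $\lambda$ large enough to admit the uniform design with normal errors of unit variance.

The value $\theta=0$ is optimal for mean squared error, and $\theta=1$ is optimal for the supremum norm. The worst bias is of order $(\log n)^{\theta/2}$ standard errors, while the maximal deviation fluctuates on the scale $(\log n)^{-1/2}$. Undersmoothing thus corresponds to $\theta<-1$.

Write $\psi(t)=p-\mathbf 1(t<0)$ and $K_{0,h}=h^{-d}K_0(\cdot/h)$. Let $B(w)$ be the vector of monomials of degree at most $r$, starting with 1. The smoother $l_h(x)$ is the first coordinate of a minimiser over $\vartheta$ of
$$\sum_iK_{0,h}(X_i-x)\,t_i\psi(t_i),\qquad t_i=Y_i-\vartheta^\top B\{(X_i-x)/h\}.$$
For $s\le1$ this is the kernel weighted sample quantile. With $\Omega=\int BB^\top K_0$, the equivalent kernel $K$ is the first coordinate of $\Omega^{-1}BK_0$. It is even and Lipschitz, and it reproduces polynomials of degree $r$.

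The standard error of $l_h(x)$ is $\delta_n\sigma(x)$, where
$$\delta_n=(nh^d)^{-1/2},\qquad \sigma^2(x)=\frac{p(1-p)\|K\|_2^2}{f_X(x)f(0|x)^2}.$$
We estimate $\sigma$ by $\hat\sigma=\|K\|_2\{p(1-p)\hat f_X\}^{1/2}/\hat f$, where
$$\hat f_X(x)=\frac1n\sum_iK_{0,h}(X_i-x),\qquad \hat f(x)=\frac1{2n\delta_n^{1/2}}\sum_iK_{0,h}(X_i-x)\mathbf 1\{|Y_i-l_h(X_i)|\le\delta_n^{1/2}\}.$$
Set $\hat\sigma=1$ where $\hat f=0$. The target of the bootstrap is
$$G_{n,P}(t)=P(T_n\le t),\qquad T_n=\sup_{x\in J^*}\frac{|l_h(x)-l(x)|}{\delta_n\hat\sigma(x)}.$$

We work on the scale $y=x/h$. Put
$$N=h^{-d},\qquad \omega=\sqrt{2\log N},\qquad k=\lfloor\omega^2/\log^2\omega\rfloor.$$
Let $\tau$ be the largest integer power of two not exceeding $\omega^{-(6+\theta)/\min(s,1)}$. Define the grid $\mathcal G=\tau\mathbb Z^d\cap h^{-1}J^*$ and the pilot bandwidth $g=\tau h$.

Let $Z(y)=\|K\|_2^{-1}\int K(w-y)\,dW(w)$, where $W$ is Gaussian white noise. For a function $b$ on $\mathcal G$ put
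$$\Gamma_b(t)=P\Big\{\max_{y\in\mathcal G}|Z(y)+b(y)|\le t\Big\}.$$
Up to a small error, the standardised bias is
$$b_P(y)=\frac{(K_h*l-K_g*l)(hy)}{\delta_n\sigma(hy)}.$$

**LEMMA 2.1** *Under (A1)–(A4), $\ \sup_{P\in\mathcal P}\sup_t|G_{n,P}(t)-\Gamma_{b_P}(t)|=O(\omega^{-3})$.*

Next we describe the features of $b_P$ that matter. Let $\varrho$ be the smallest integer power of two that is at least $\omega^{-1}\log\omega$, and set
$$\mathcal E=\tau\mathbb Z^d\cap[-2\varrho,2\varrho]^d,\qquad \mathcal Z=\{z\in\varrho\mathbb Z^d:z+\mathcal E\subset\mathcal G\}.$$
The *local moments* of $b$ are
$$\mu_{\mathbf e}(b)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\prod_{j=1}^ib(z+e_j),\qquad \mathbf e=(e_1,\dots,e_i)\in\mathcal E^i,\quad 1\le i\le k.$$

All cubes below have sides parallel to the axes. For a cube $D$, let $I_Db$ be the multilinear interpolant of $b$ at the vertices of $D$. Put $M=\omega^\theta\log\omega$. Let $\mathcal B$ be the set of functions on $\mathcal G$ such that
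$$|b|\le M,\qquad |b-I_Db|\le M\,\mathrm{side}(D)^{\bar s}\ \text{ on }D\cap\mathcal G \tag{1}$$
for every cube $D$ with vertices in $\mathcal G$ and side at most one. Finally, define
$$\theta^*=\min\Big\{1,\ \frac{s(d+4)}d-1\Big\}.$$

**LEMMA 2.2** *Assume (A3), (A4) and $0<\gamma<\theta^*-\theta$, and fix $c_0>0$. Uniformly over $b,b'\in\mathcal B$ with $\max_{\mathbf e}|\mu_{\mathbf e}(b)-\mu_{\mathbf e}(b')|\le n^{-c_0}$,*
$$\sup_t|\Gamma_b(t)-\Gamma_{b'}(t)|=o(\omega^{-\gamma}).$$

The bias in the bootstrap world therefore need not be close to the true bias at any point. It only needs the right local moments. This leads to the following procedure.

1) Compute $l_h$ and $\hat\sigma$ from the full sample.

2) Form $k$ disjoint subsamples of size $\lfloor n/k\rfloor$. From the $j$th, compute the smoothers $l_h^{(j)}$ and $l_g^{(j)}$, and set
$$\hat b_j(y)=\frac{l_h^{(j)}(hy)-l_g^{(j)}(hy)}{\delta_n\hat\sigma(hy)}.$$

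3) Estimate the local moments by $\hat\mu_{\mathbf e}=|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}\prod_{j=1}^i\hat b_j(z+e_j)$.

4) Choose $b^*\in\mathcal B$ to minimise $\max_{\mathbf e}|\mu_{\mathbf e}(b^*)-\hat\mu_{\mathbf e}|$.

5) Draw copies $Z^*$ of $Z$ independently of the data. Let $d_\alpha^*$ be the $(1-\alpha)$ quantile of $\max_{\mathcal G}|Z^*+b^*|$, that is, of $\Gamma_{b^*}$.

6) Report the band $l_h(x)\pm\delta_n\hat\sigma(x)d_\alpha^*$, $x\in J^*$.

The procedure uses $s$, but neither $L$ nor $\lambda$.

**THEOREM 2.1** *Assume (A1)–(A4) and $0<\gamma<\theta^*-\theta$. There is $c>0$ such that, for large $n$,*
$$\sup_{P\in\mathcal P}P\Big\{\sup_t|\Gamma_{b^*}(t)-G_{n,P}(t)|>(\log n)^{-\gamma/2}\Big\}\le n^{-c}.$$

**COROLLARY 2.1** *Under the same assumptions, for each $\alpha\in(0,1)$,*
$$\sup_{P\in\mathcal P}\Big|P\big\{|l_h(x)-l(x)|\le\delta_n\hat\sigma(x)d^*_\alpha\ \text{ for all }x\in J^*\big\}-(1-\alpha)\Big|=O\{(\log n)^{-\gamma/2}\}.$$
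*The width of the band is $O_p\{(\log n/n)^{s/(2s+d)}(\log n)^{(1-\theta)d/(4s+2d)}\}$.*

If $s\ge2d/(d+4)$, every $\theta\in[-1,1)$ is allowed. The width then comes within an arbitrarily small power of $\log n$ of the minimax rate. Bounded second derivatives give this in every dimension.

The restriction $\theta<\theta^*$ applies to all methods.

**THEOREM 2.2** *Assume (A1)–(A4) and $\theta\ge\theta^*$. In the single case $\theta=1<s(d+4)/d-1$, assume also that $L$ is sufficiently large. Then for every $\epsilon\in(0,1/2)$, every estimator $\hat G$ and every data dependent critical value $\hat d$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\Big\{\sup_t|\hat G(t)-G_{n,P}(t)|\ge\tfrac12-\epsilon\Big\}\ge\tfrac12,$$
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\big\{G_{n,P}(\hat d)\notin[\epsilon,1-\epsilon]\big\}\ge\tfrac12 .$$

Taking $\theta=0$ in the two theorems gives the main conclusion.

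**COROLLARY 2.2** *Assume (A1)–(A3) and $h\asymp n^{-1/(2s+d)}$. Then $G_{n,P}$ can be estimated consistently in Kolmogorov distance, uniformly over $\mathcal P$, if and only if $s>d/(d+4)$.*

The threshold has a simple explanation. A high excursion of $Z$ has diameter about $1/\omega$. Its chance of crossing the critical value depends on the largest bias within that distance, to precision $1/\omega$. Assumption (A1) leaves room there for $Q\approx\omega^{d(1+\theta)/s-d}$ separate peaks of height $1/\omega$. A polynomial needs degree about $\sqrt Q$ to decide whether at least one of them is present. The data supply moments up to degree about $\omega^2$. Solving $Q=\omega^4$ gives $\theta=s(d+4)/d-1$.

The results have some limits. Theorem 2.2 concerns recovery of the critical value and does not rule out conservative bands. The case $\theta=1<s(d+4)/d-1$ with small $L$ is not decided here. We do not claim that the rate in Theorem 2.1 is optimal, or that the nonconvex step 4 can be computed efficiently.

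## 3 Bootstrap confidence bands in PLMs

Now let
$$Y_i=U_i^\top\beta+l(X_i)+\varepsilon_i,\qquad P(\varepsilon_i\le0\mid U_i,X_i)=p,$$
where $U_i$ has fixed dimension and may be discrete. We keep (A1)–(A4) for $l$ and $(X_i,\varepsilon_i)$, and add:

**(A5).** We have $|U_i|_\infty\le\lambda$, and the eigenvalues of $\mathsf{Var}(U_i|X_i)$ are at least $1/\lambda$. The error density $f(t|u,x)$ is bounded by $\lambda$, is $\lambda$-Lipschitz in $t$, and satisfies $f(0|u,x)\ge1/\lambda$.

We estimate $\beta$ by a version of the partition estimator of Härdle, Ritov and Song (2009).

1) Divide $[0,1]^d$ into $a_n^d$ equal cubes, with $a_n=\lceil n^{3/(4s+3d)}\rceil$. In each cube, run a linear quantile regression of $Y$ on $U$ and the monomials in $X$ of degree at most $r$. Let $\hat\beta$ be the average of the coefficients of $U$.

2) Apply the procedure of Section 2 to $(X_i,Y_i-U_i^\top\hat\beta)$.

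For a fixed nonempty bounded set $\mathcal U$, redefine
$$T_n=\sup_{u\in\mathcal U,\,x\in J^*}\frac{|u^\top\hat\beta+l_h(x)-u^\top\beta-l(x)|}{\delta_n\hat\sigma(x)}.$$

**THEOREM 3.1** *Let $\mathcal P$ be the class of PLMs satisfying (A1), (A2) and (A5). Then Theorems 2.1 and 2.2 and their corollaries hold for this $T_n$ and for the band $u^\top\hat\beta+l_h(x)\pm\delta_n\hat\sigma(x)d_\alpha^*$ over $\mathcal U\times J^*$.*

With one nonparametric regressor, the critical smoothness at the mean square optimal bandwidth is thus $1/5$, for any fixed number of linear regressors.

## 4 Appendix

Throughout, $n$ is large, and $C,c$ denote positive constants that do not depend on $n$ or $P$. Since $\omega^2\asymp\log n$, the symbol $\omega^C$ stands for a power of $\log n$. The choice of $k$ gives $\omega^{Ck}=n^{o(1)}$. A quantity is *negligible* if it is $O(\omega^{-a})$ for every $a$.

We write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. We often use $\phi(t)/\bar\Phi(t)\le\max(t,0)+1$.

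The correlation function $\rho$ of $Z$ vanishes for $|w|_\infty\ge2$, and
$$1-\rho(w)\le C|w|^2,\qquad 1-|\rho(w)|\ge c\min(|w|^2,1). \tag{2}$$
The first bound holds because $K$ is Lipschitz. Near zero, the second follows from Plancherel's identity. Away from zero it follows by continuity, since $K$ is not a multiple of a nontrivial translate of itself.

The function $\ell(y)=l(hy)/\delta_n$ satisfies (A1) with constant $M_0=Lh^s/\delta_n\asymp L\omega^\theta$. Apply Taylor's formula to $\ell$ and to its derivatives of order at most $\min(r,2)$. For $a\le1$ this shows that, on $h^{-1}J^*$, the function $K_a*\ell-\ell$

- (B1) is bounded by $CM_0a^s$;
- (B2) is Hölder of order $\min(s,1)$ with constant $CM_0$;
- (B3) is within $CM_0\,\mathrm{side}(D)^{\bar s}$ of an affine function on each cube $D$ of side at most one.

We use three published results.

**(R1)** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) Let $V$ be a centred Gaussian vector in $\mathbb R^m$, $m\ge3$, with unit variances. Then $P(V\le v+a)-P(V\le v)\le Ca\sqrt{\log m}$ for all $v\in\mathbb R^m$ and $a>0$.

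**(R2)** (Chernozhukov et al., 2017, Proposition 2.1.) Consider $n$ i.i.d. centred vectors in $\mathbb R^m$, $m\ge3$, whose coordinates have variances in $[1/2,2]$ and are bounded by $A\ge1$. Their normalised sum and its Gaussian counterpart give probabilities to any rectangle that differ by at most $C\{A^2\log^7(mn)/n\}^{1/6}$.

**(R3)** (Arratia et al., 1989, Theorem 1.) Let $\chi_z$ be finitely many indicators with sum $S$. Suppose that $\chi_z$ is independent of $\{\chi_{z'}:z'\notin\mathcal N_z\}$, where $z\in\mathcal N_z$. Then
$$|P(S=0)-e^{-\mathsf ES}|\le\sum_z\sum_{z'\in\mathcal N_z}\mathsf E\chi_z\,\mathsf E\chi_{z'}+\sum_z\sum_{z'\in\mathcal N_z\setminus\{z\}}\mathsf E\chi_z\chi_{z'}.$$

The first lemma is a Bahadur representation of a familiar kind (Chaudhuri, 1991). It allows perturbed responses, as Section 3 requires. For an index set $I$ put
$$\xi_a^I(x)=\frac{\sum_{i\in I}K_a(X_i-x)\psi(\varepsilon_i)}{|I|\,f_X(x)f(0|x)}.$$

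**LEMMA 4.1** *Assume (A1)–(A4). Fix $c_0>0$ and a closed cube $J'\subset(0,1)^d$ containing $J^*$ in its interior. With probability at least $1-n^{-1}$, the following holds for all responses $Y_i+\Delta_i$ with $\max_i|\Delta_i|\le\delta_nn^{-c_0}$. For $a\in\{g,h\}$, and for $I$ the full sample or any of the $k$ subsamples, the corresponding smoother $l_a^I$ satisfies*
$$\sup_{J'}|l_a^I-K_a*l-\xi_a^I|\le\delta_nn^{-c},\qquad\sup_{J'}|\xi_a^I|\le\omega^C\delta_n .$$
*Moreover, $\sup_{J^*}|\hat\sigma-\sigma|\le n^{-c}$.*

**Proof.** Write $w_i=K_{0,a}(X_i-x)$ and $B_i=B\{(X_i-x)/a\}$. Let $R_x$ be $l$ minus its Taylor polynomial of degree $r$ at $x$, so that $|R_x|\le\omega^C\delta_n$ on the window. Measure $\vartheta$ from the coefficients of that polynomial. A subgradient of the convex criterion, divided by $|I|$, is $-\Psi(\vartheta)$, where
$$\Psi(\vartheta)=|I|^{-1}\sum_{i\in I}w_iB_i\,\psi\{\varepsilon_i+\Delta_i+R_x(X_i)-B_i^\top\vartheta\}.$$
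Put $\Psi_0=|I|^{-1}\sum_{i\in I} w_iB_i\psi(\varepsilon_i)$. Bernstein's inequality and the Lipschitz property of the weights give $\sup_x|\Psi_0|\le\omega^C\delta_n$.

First take $\Delta_i=0$ and $|\vartheta|\le\omega^C\delta_n$. The summands of $\Psi(\vartheta)-\Psi_0$ are bounded by $Ca^{-d}$ and have variance at most $\omega^C\delta_na^{-d}$. By (A2), their mean is
$$f_X(x)f(0|x)\Big\{\int K_0(w)B(w)R_x(x+aw)\,dw-\Omega\vartheta\Big\}+O\{\omega^C\delta_n(h+\delta_n)\}.$$
By Bernstein's inequality, their average is within $\omega^C\delta_n^{3/2}$ of this mean. The bound holds simultaneously on a net of pairs $(x,\vartheta)$ of mesh $n^{-C}$.

Moving off the net and adding $\Delta_i$ changes each relevant argument of $\psi$ by at most $2\delta_nn^{-c_0}$. The value of $\psi$ changes only if its argument at the net point is that close to zero. By Bernstein's inequality again, the weighted proportion of such indices is at most $C\delta_nn^{-c_0}+\omega^C\delta_n^2$. Hence, uniformly,
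$$\Psi(\vartheta)=-f_X(x)f(0|x)\,\Omega(\vartheta-\vartheta_x)+O(\delta_nn^{-c}),$$
where
$$\vartheta_x=\Omega^{-1}\Big\{\int K_0(w)B(w)R_x(x+aw)\,dw+\frac{\Psi_0}{f_X(x)f(0|x)}\Big\}.$$
On the sphere $|\vartheta-\vartheta_x|=\delta_nn^{-c/2}$ we have $(\vartheta-\vartheta_x)^\top\Psi(\vartheta)<0$. By convexity, every minimiser lies in the ball it encloses. The first coordinate of $\vartheta_x$ is $(K_a*l-l+\xi^I_a)(x)$, which proves the expansion.

In particular, $\sup_{J'}|l_h-l|\le\omega^C\delta_n$. The indicators in $\hat f$ therefore lie between $\mathbf 1\{|\varepsilon_i|\le\delta_n^{1/2}\pm\omega^C\delta_n\}$. Bernstein's inequality and (A2) give $\hat f=f_Xf(0|\cdot)+O(n^{-c})$ and $\hat f_X=f_X+O(n^{-c})$, uniformly on $J^*$. $\square$

**Proof of Lemma 2.1.** For the full sample put $\xi(y)=\xi_h^I(hy)/\{\delta_n\sigma(hy)\}$. By Lemma 4.1, with probability at least $1-n^{-1}$, the statistic $T_n$ is within $n^{-c}$ of
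$$\sup_{y\in h^{-1}J^*}\big|\xi(y)+(K*\ell-\ell)(y)/\sigma(hy)\big|.$$
Since $K$ is Lipschitz, Bernstein's inequality on a fine net bounds all increments of $\xi$ over distance $\tau$ by $C\omega\tau\le C\omega^{-4}$, with probability $1-O(n^{-1})$. By (B1) and (B2), restricting the bias to $\mathcal G$ and replacing it by $b_P$ costs $O(\omega^{-6})$. Thus $T_n=\max_{\mathcal G}|\xi+b_P|+O(\omega^{-4})$ with probability $1-O(n^{-1})$.

Apply (R2) with $A=Ch^{-d/2}$. At a cost of $n^{-c}$ in probability, $\xi$ can be replaced on $\mathcal G$ by
$$\|K\|_2^{-1}\int K(w-y)\{f_X(hw)/f_X(hy)\}^{1/2}\,dW(w).$$
This differs from $Z(y)$ by a centred normal variable of variance $O(h^2)$. The largest difference on $\mathcal G$ is therefore $O(h\omega)$ with probability $1-O(n^{-1})$. Now apply (R1) to $(Z,-Z)$. $\square$

The next three lemmas build the polynomial behind Lemma 2.2.

**LEMMA 4.2** *Let $0<\epsilon<1/2$.*

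*(i) For $0<\eta\le1$, there is a random rounding $\hat\zeta$ of $\zeta\in[-1,1]$ with $P(|\hat\zeta-\zeta|>\eta)\le\epsilon$. It takes values in a fixed set of at most $C/\eta$ points. The probability of each value is a polynomial in $\zeta$ of degree at most $C\eta^{-1}\log(1/\epsilon)$.*

*(ii) For $j\ge1$, there is a polynomial $\mathcal A:[0,1]^j\to[0,1]$ of degree at most $C\sqrt j\log(1/\epsilon)$ such that $|\mathcal A(x)-x_1\cdots x_j|\le\epsilon$ on $[0,1]^j$.*

**Proof.** (i) Let $m=\lceil6\pi/\eta\rceil$, $\alpha_i=2\pi i/m$ for $0\le i<m$, and $\zeta=\cos\alpha$. The Fejér kernel
$$\mathcal F(x)=\frac{\sin^2(mx/2)}{m^2\sin^2(x/2)}$$
is an even trigonometric polynomial of degree $m-1$, and $\sum_i\mathcal F(\alpha-\alpha_i)=1$. Output $\cos\alpha_i$ with probability $\mathcal F(\alpha-\alpha_i)$. The total probability of each output value is even in $\alpha$, so it is a polynomial in $\zeta$ of degree less than $m$.

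For $|x|\le\pi$ we have $\mathcal F(x)\le\pi^2/(mx)^2$. The error therefore exceeds $6\pi/m$ with probability at most $2\sum_{i\ge3}(2i)^{-2}<1/4$. Take the median of an odd number, of order $\log(1/\epsilon)$, of independent outputs and apply Hoeffding's inequality.

(ii) The Chebyshev polynomial $\mathsf T_m$ satisfies $\mathsf T_m(1+1/j)\ge2^{m/\sqrt j-1}$. For a suitable $m$ of order $\sqrt j\log(1/\epsilon)$, consider
$$\mathsf T_m^2\{(1+x_1+\dots+x_j)/j\}\big/\mathsf T_m^2(1+1/j).$$
This equals 1 at $(1,\dots,1)$ and lies in $[0,\epsilon]$ at the other points of $\{0,1\}^j$. Replace each positive power of $x_i$ by $x_i$, and call the result $\mathcal A$. The value of a multilinear polynomial on $[0,1]^j$ is its expectation at independent Bernoulli variables. The bounds therefore extend from the vertices to the whole cube. $\square$

For the next two lemmas assume $0<\gamma<\theta^*-\theta$. A *patch* is a vector $v=\{b(z+e)\}_{e\in\mathcal E}$ with $b\in\mathcal B$ and $z\in\mathcal Z$. For a polynomial $R$, let $\|R\|_1$ be the sum of the absolute values of its coefficients.

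**LEMMA 4.3** *Each patch $v$ can be assigned a random vector $\hat v$ with the following properties, uniformly in $v$.*

*(i) Outside an event of negligible probability, $|\hat v-v|_\infty\le C\omega^{-1-\gamma}$.*

*(ii) Each $\hat v_e$ takes values in a fixed set of at most $\omega^C$ points.*

*(iii) For any sets $A_e\subset\mathbb R$, there is a polynomial $R$, not depending on $v$, with $\deg R\le k/2$ and $\|R\|_1\le\omega^{Ck}$, such that*
$$R(v)-P(\hat v_e\in A_e\text{ for all }e\in\mathcal E)$$
*is negligible, uniformly in the sets.*

**Proof.** For an integer $q$ put $\kappa=4/(qd+6)$. As $q\to\infty$, we have $\kappa\to0$ and $q\kappa\to4/d$. Since $\theta+\gamma<\theta^*$, we can fix $q$ so that
$$1+\theta+\gamma<\bar s(1+q\kappa),\qquad 1+\theta+\gamma+2\kappa<2. \tag{3}$$
Let $m\in[\omega^\kappa,2\omega^\kappa)$ be a power of two. Put $\eta=\omega^{-1-\gamma}$ and $\epsilon=\exp(-\log^2\omega)$.

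*The tree.* Starting from $D_0=[-2\varrho,2\varrho]^d$, split every cube into $m^d$ equal children, $q$ times. The cubes of level $j$ have side $\varrho_j=4\varrho m^{-j}$. Their vertices lie in $\mathcal E$, because $\varrho_q\ge\omega^{-5}\ge\tau$ and the lengths $\varrho_j,\tau$ are powers of two. By (3),
$$M\varrho_q^{\bar s}\le\eta. \tag{4}$$

Assign each $e\in\mathcal E$ to one cube of level $q$ that contains it. This determines a chain $D_0\supset\dots\supset D_q$. With $I_{D_{-1}}=0$, (1) and (4) give
$$\Big|v_e-\sum_{j=0}^q(I_{D_j}v-I_{D_{j-1}}v)(e)\Big|\le\eta. \tag{5}$$
The $j$th summand is multilinear on $D_j$. It is therefore a convex combination of its values at the $2^d$ vertices of $D_j$, with weights that do not depend on $v$. Write these values as $V_j\zeta_{D_j,i}$, $1\le i\le2^d$, where
$$V_0=M,\qquad V_j=M\varrho_{j-1}^{\bar s}\quad(j\ge1).$$
By (1), $|\zeta_{D,i}|\le1$. Each $\zeta_{D,i}$ is a linear form in $v$ with $\|\zeta_{D,i}\|_1\le\omega^C$.

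Round all the $\zeta_{D,i}$ independently by Lemma 4.2(i), with accuracy $\min(1,\eta/V_j)$ at level $j$. Define $\hat v_e$ by inserting the rounded values into the sum in (5). There are at most $\omega^C$ roundings in all, and each $\hat v_e$ involves a bounded number of them. This proves (i) and (ii).

*The polynomial.* Regard the $\zeta_{D,i}$ as free variables in $[-1,1]$. Let $D$ be a cube of the tree, and let $a$ be a possible list of rounded values for its strict ancestors. Let $F_{D,a}$ be the probability, with those values fixed, that $\hat v_e\in A_e$ for all $e$ whose chain contains $D$. By independence,
$$F_{D,a}=\sum_{a'}\pi_{D,a'}\prod_{D'\text{ child of }D}F_{D',(a,a')}. \tag{6}$$
Here $\pi_{D,a'}$ is the probability that the roundings at $D$ give $a'$, a polynomial in the $\zeta_{D,i}$. At level $q$, the product is replaced by a constant, 0 or 1.

Define $R_{D,a}$ by the same recursion, with each product replaced by the polynomial $\mathcal A$ of Lemma 4.2(ii). All $R_{D,a}$ take values in $[0,1]$. The largest error $|R_{D,a}-F_{D,a}|$ at one level is at most $\epsilon$ plus $m^d$ times the largest error at the next. The error of the root polynomial $R$ is thus at most $2m^{qd}\epsilon$, which is negligible.

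*The degree.* Let $k_j$ be the largest degree at level $j$, with $k_{q+1}=0$. Then
$$k_j\le C\log^2\omega\,\big(1+V_j/\eta+m^{d/2}k_{j+1}\big).$$
Hence
$$k_0\le(C\log^2\omega)^{q+1}\sum_{j=0}^qm^{jd/2}(1+V_j/\eta).$$
For $j\ge1$ we have $V_j\le m^2M\varrho_j^{\bar s}$. The sequence $m^{jd/2}M\varrho_j^{\bar s}/\eta$ is geometric, so it is largest at $j=0$ or at $j=q$. Using (4), we obtain
$$k_0\le(\log\omega)^C\,m^2\max(M/\eta,\ m^{qd/2}).$$
By (3), $m^2M/\eta\le\omega^{2-c}$. By the choice of $\kappa$, $m^{2+qd/2}\le C\omega^{2-\kappa}$. Thus $k_0\le k/2$.

*The coefficients.* The polynomial $R$ has $n_0\le\omega^C$ variables and is bounded by 1 on $[-1,1]^{n_0}$. Its tensor Chebyshev expansion has at most $(n_0+1)^k$ terms. Each has a coefficient of size at most $2^k$ and a basis polynomial of $\|\cdot\|_1$ norm at most $3^k$. Substituting the linear forms $\zeta_{D,i}(v)$ gives $\|R\|_1\le\omega^{Ck}$. $\square$

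Exceedance probabilities vary over many orders of magnitude as the patch varies. We therefore need to turn this additive approximation into a relative one.

**LEMMA 4.4** *Let $\emptyset\ne\mathcal S\subset\mathcal E$ and $t\in[\omega/2,2\omega]$. Put $H_{\mathcal S}(v)=P\{\max_{e\in\mathcal S}|Z(e)+v_e|>t\}$. There is a polynomial $\Pi_{\mathcal S}$ of degree at most $k$, with $\|\Pi_{\mathcal S}\|_1\le\omega^{Ck}\bar\Phi(t)$, such that for every patch $v$,*
$$|\Pi_{\mathcal S}(v)-H_{\mathcal S}(v)|\le C\omega^{-\gamma}H_{\mathcal S}(v).$$

**Proof.** Let $H(v,t)=P\{\max_{\mathcal S}(Z(e)+v_e)>t\}$. Exceedances of both signs require $Z(e)-Z(e')>2t-2M$ for some $e,e'$. By (2), this has probability at most $\omega^C\exp(-c\omega^2/\varrho^2)$. That is negligible relative to $H_{\mathcal S}(v)\ge\bar\Phi(3\omega)$. So $H_{\mathcal S}(v)$ equals $H(v,t)+H(-v,t)$ up to a negligible relative error. Since $-v$ is also a patch, it suffices to approximate $H(v,t)$.

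*Stability.* Decompose according to the location of the maximum, as in Chernozhukov et al. (2015):
$$H(v,t)=\sum_{e\in\mathcal S}\int_t^\infty\phi(w-v_e)g_e(w)\,dw,$$
where
$$g_e(w)=P\{Z(e')+v_{e'}\le w\text{ for all }e'\in\mathcal S\mid Z(e)+v_e=w\}.$$
Each $g_e$ is nondecreasing, because $\rho\le1$. For almost every $t\in[0,3\omega]$ it follows that
$$-\partial_tH=\sum_e\phi(t-v_e)g_e(t)\le C\omega\sum_e\bar\Phi(t-v_e)g_e(t)\le C\omega H .$$
Also, $H(\hat v,t)$ lies between $H(v,t\pm|\hat v-v|_\infty)$. On the event in Lemma 4.3(i), we therefore have
$$\frac{H(\hat v,t)}{H(v,t)}=1+O(\omega^{-\gamma}),\qquad\frac{\bar\Phi(t-\hat v_e)}{\bar\Phi(t-v_e)}=1+O(\omega^{-\gamma}). \tag{7}$$

*Separating the small factor.* Order $\mathcal S$ and decompose according to the first exceedance. For any real vector $v$,
$$H(v,t)=\sum_e\bar\Phi(t-v_e)F_e(v),$$
where
$$F_e(v)=P\{Z(e')+v_{e'}\le t\text{ for all }e'\prec e\mid Z(e)+v_e>t\}\in[0,1].$$
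Note also that
$$\sum_e\bar\Phi(t-v_e)\le|\mathcal S|\,H(v,t)\le\omega^CH(v,t). \tag{8}$$
Apply the decomposition to $\hat v$. Use (7) on the event in Lemma 4.3(i), and (8) on its complement. This gives
$$\sum_e\bar\Phi(t-v_e)\,\mathsf EF_e(\hat v)=\{1+O(\omega^{-\gamma})\}H(v,t). \tag{9}$$

*Replacing both factors by polynomials.* Sum over the possible values $a$ of $\hat v_e$:
$$\mathsf EF_e(\hat v)=\sum_a\int P(\hat v_e=a,\ \hat v_{e'}\le t-w_{e'}\text{ for all }e'\prec e)\;P\{Z\in dw\mid Z(e)>t-a\}.$$
There are at most $\omega^C$ terms. Each is a convex combination of probabilities covered by Lemma 4.3(iii), with weights that do not depend on $v$. Up to a negligible error, $\mathsf EF_e(\hat v)$ is therefore a polynomial of degree at most $k/2$ and norm at most $\omega^{Ck}$.

Put $M_1=2\max(M,1)$. Since $\theta<1$, we have $\omega M_1=o(k)$. For complex $|x|\le M_1$,
$$|\bar\Phi(t-x)|\le e^{M_1^2/2}\bar\Phi(t-M_1)\le e^{C\omega M_1}\bar\Phi(t).$$
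By Cauchy's estimates, the Taylor polynomial of $\bar\Phi(t-\cdot)$ of degree $\lfloor k/2\rfloor$ has norm at most $2e^{C\omega M_1}\bar\Phi(t)$. Its relative error on $[-M,M]$ is at most $2^{-\lfloor k/2\rfloor}e^{C\omega M_1}$, which is negligible.

Insert both approximations into (9). By (8), the additional relative error is negligible. $\square$

**Proof of Lemma 2.2.** Partition $\mathcal G$ into the nonempty cells $\mathcal G\cap(z+[0,\varrho)^d)$, $z\in\varrho\mathbb Z^d$, ordered lexicographically. Call two cells adjacent if $|z-z'|_\infty=\varrho$. Let $E_z$ be the event that $|Z+b|>t$ somewhere in cell $z$, and put $\bar\Lambda_b(t)=\sum_zP(E_z)$.

Choose $t_0$ so that
$$\bar\Lambda_b(t_0)+\bar\Lambda_{b'}(t_0)=\log^2\omega.$$
We have $cN\bar\Phi(t+M)\le\bar\Lambda_b(t)\le\omega^CN\bar\Phi(t-M)$ and $M=o(\omega)$. Hence $t_0\sim\omega$. For $t\ge t_0$, it follows that $\bar\Phi(t)$ and all $P(E_z)$ are at most $N^{-1+o(1)}$. For $t>2\omega$, both distribution functions exceed $1-N^{-1}$. Now consider $t\in[t_0,2\omega]$.

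*Poisson approximation.* Let $p_y=P\{|Z(y)+b(y)|>t\}$. Suppose that $|y-y'|_\infty\ge\varrho$ and $a,a'\ge\omega/2$. For any choice of signs, (2) gives
$$P\{\pm Z(y)>a,\ \pm Z(y')>a'\}\le\exp\Big\{-\frac{(a+a')^2}{4(1+|\rho(y-y')|)}\Big\}\le e^{-\min(a,a')^2/2}\,e^{-c\log^2\omega}.$$
The probability of exceedances at both $y$ and $y'$ is thus at most $C\omega(p_y+p_{y'})e^{-c\log^2\omega}$. A set of bounded diameter contains at most $\omega^C$ grid points, and $\sum_yp_y\le\omega^C\bar\Lambda_b(t)$. Therefore
$$\sum_{\varrho<|z-z'|_\infty\le3}P(E_z\cap E_{z'})+\sum_{|z-z'|_\infty\le3}P(E_z)P(E_{z'})\quad\text{is negligible.} \tag{10}$$

Let $\chi_z$ indicate that $E_z$ occurs and that no earlier adjacent cell has an exceedance. Then $\sum_z\chi_z=0$ exactly when there is no exceedance on $\mathcal G$. For adjacent cells, $\chi_z\chi_{z'}=0$. Moreover, $\chi_z$ is independent of the family of $\chi_{z'}$ with $|z-z'|_\infty>3$. Put $\Lambda_b(t)=\sum_z\mathsf E\chi_z$. By (R3) and (10),
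$$\Gamma_b(t)-e^{-\Lambda_b(t)}\quad\text{is negligible.} \tag{11}$$

*Comparing the means.* For $z\in\mathcal Z$,
$$\mathsf E\chi_z=(H_{\mathcal S_1}-H_{\mathcal S_0})\{b(z+\cdot)\}.$$
Here $\mathcal S_0\subset\mathcal E$ consists of the earlier adjacent cells, shifted by $-z$, and $\mathcal S_1$ adds the cell itself. These two sets do not depend on $z$. The boundary cells, with $z\notin\mathcal Z$, contribute at most $N^{-1/d+o(1)}$ to $\Lambda_b(t)$.

With $\Pi=\Pi_{\mathcal S_1}-\Pi_{\mathcal S_0}$, Lemma 4.4 gives
$$\Big|\Lambda_b(t)-\sum_{z\in\mathcal Z}\Pi\{b(z+\cdot)\}\Big|\le C\omega^{-\gamma}\bar\Lambda_b(t)+N^{-1/d+o(1)}.$$
The same holds for $b'$. Since $\deg\Pi\le k$, the two polynomial sums differ by at most
$$|\mathcal Z|\,\|\Pi\|_1\max_{\mathbf e}|\mu_{\mathbf e}(b)-\mu_{\mathbf e}(b')|\le n^{-c_0+o(1)}.$$
Together with (11), this gives
$$\sup_{t\ge t_0}|\Gamma_b(t)-\Gamma_{b'}(t)|\le C\omega^{-\gamma}\log^2\omega. \tag{12}$$

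*The range $t<t_0$.* By symmetry we may assume $\bar\Lambda_b(t_0)\ge\frac12\log^2\omega$. Split the cells into $2^d$ classes by the parities of the coordinates of $z/\varrho$. One class carries at least $2^{-d}\bar\Lambda_b(t_0)$ of the sum, and no two of its cells are adjacent. Apply (R3) and (10) to the events $E_z$ of this class. It follows that $\Gamma_b(t_0)$ is negligible. By (12) and monotonicity, both distribution functions are $O(\omega^{-\gamma}\log^2\omega)$ for $t<t_0$.

Finally, running the argument with a slightly larger $\gamma$ removes the logarithmic factor. $\square$

**Proof of Theorem 2.1.** We first check that $b_P\in\mathcal B$. Multilinear interpolation reproduces affine functions and does not increase the supremum norm. Freezing $\sigma(h\cdot)$ on a cube of side at most one changes $b_P$ by $O(M_0h)=o(M_0\tau^2)$. So (B1) and (B3) give (1) with $CM_0$ in place of $M$, and $CM_0\le M$ for large $n$.

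For the $j$th subsample $I_j$ put
$$\tilde b_j(y)=b_P(y)+\frac{(\xi_h^{I_j}-\xi_g^{I_j})(hy)}{\delta_n\sigma(hy)}.$$
Define $\tilde\mu_{\mathbf e}$ as in step 3, with $\tilde b_j$ in place of $\hat b_j$. On the event of Lemma 4.1, $|\tilde b_j|\le\omega^C$ and $|\hat b_j-\tilde b_j|\le n^{-c}$. Hence
$$\max_{\mathbf e}|\hat\mu_{\mathbf e}-\tilde\mu_{\mathbf e}|\le k\,\omega^{Ck}n^{-c}=n^{-c+o(1)}.$$

Given the design, the $\psi(\varepsilon_i)$ are independent and centred. The product $\prod_j\tilde b_j(z+e_j)$ therefore has the nonrandom conditional mean $\prod_jb_P(z+e_j)$. Two such products with $|z-z'|_\infty>3$ are conditionally independent, and hence uncorrelated. Since the subsamples are independent, each product has second moment at most $\omega^{Ck}$. Thus
$$\mathsf E\{\tilde\mu_{\mathbf e}-\mu_{\mathbf e}(b_P)\}^2\le\omega^{Ck}/N .$$

There are at most $\omega^{Ck}$ tuples $\mathbf e$. Chebyshev's inequality and a union bound give $\max_{\mathbf e}|\hat\mu_{\mathbf e}-\mu_{\mathbf e}(b_P)|\le n^{-c}$ with probability at least $1-n^{-c}$. On this event, step 4 gives
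$$\max_{\mathbf e}|\mu_{\mathbf e}(b^*)-\mu_{\mathbf e}(b_P)|\le2n^{-c}.$$
Lemmas 2.2 and 2.1 finish the proof, since $\gamma<2$. $\square$

**Proof of Corollary 2.1.** Every $\Gamma_b$ is continuous. By the last proof, with probability at least $1-n^{-c}$, the value $d^*_\alpha$ lies between the quantiles of $\Gamma_{b_P}$ of levels $1-\alpha\pm\omega^{-\gamma}$. These quantiles are nonrandom, so Lemma 2.1 gives the coverage statement. A union bound gives $d_\alpha^*\le2\omega$, and $\delta_n\omega$ has the stated order. $\square$

**Proof of Theorem 2.2.** It suffices to find two priors on $\mathcal P$ and a number $t=t_n$ with the following properties.

(a) The total variation distance between the two mixture laws of the sample tends to zero.

(b) In probability, $\Gamma_{b_P}(t)\to1$ under prior 0 and $\Gamma_{b_P}(t)\to0$ under prior 1.

Indeed, Lemma 2.1 transfers (b) to $G_{n,P}(t)$. By (a), either $\{\hat G(t)\le1/2\}$ under prior 0 or its complement under prior 1 has probability at least $1/2-o(1)$. This gives the first claim. The event $\{\hat d\ge t\}$ gives the second.

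Take the uniform design and normal errors with unit variance and $p$-quantile zero, so that $\sigma$ is constant. Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^d$, with $\int\varphi=0$ and $\varphi(0)=\max|\varphi|=1$. Let $y_j$ be the centres of nonoverlapping cubes of side $w\le1$ in $h^{-1}J^*$. Consider
$$l(hy)=\sigma\delta_n\,a\sum_j\zeta_j\,\varphi\{(y-y_j)/w\},\qquad\zeta_j\in\{0,1\}.$$
Assumption (A1) holds if $aw^{-s}\le c_1M_0$. Since $\int\varphi=0$ and $K$ is Lipschitz, $|K*\ell|\le C_1\sigma aw$. The constants $c_1$ and $C_1$ do not depend on $L$. By (B1),
$$\Big|b_P(y)+a\sum_j\zeta_j\varphi\{(y-y_j)/w\}\Big|\le C_1aw+C\omega^{-6}. \tag{13}$$
By (B2), moving to the nearest grid point changes $b_P$ by $O(\omega^{-6})$.

*Case 1: $\theta\ge s(d+4)/d-1$.* Take the $N_1\asymp N\omega^d$ lattice boxes of side $1/\omega$ that are contained in $h^{-1}J^*$. Split each into $Q=\lceil(\omega^4/\log\omega)^{1/d}\rceil^d$ cubes of side $w=\omega^{-1}Q^{-1/d}$. Set $a=A/\omega$ with $A=\log\log\omega$. Then
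$$aw^{-s}\asymp A\,\omega^{s(d+4)/d-1}(\log\omega)^{-s/d}=o(M_0),$$
so (A1) holds for every $L>0$. The error in (13) is $o(1/\omega)$.

Let $k_1=\lceil2\log N/\log\log N\rceil$ and $\pi_*=1/(k_1\sqrt Q)$. Then $k_1!=N^{2-o(1)}$. Since $Q/k_1^2\asymp\log\omega$, we also have $k_1^2\pi_*\to0$ and $Q\pi_*\to\infty$.

Let $\pi_0,\dots,\pi_{k_1}$ be the extremal points of the Chebyshev polynomial of degree $k_1$ on $[\pi_*,1]$. Let $c_j'$ be the values at zero of the corresponding Lagrange polynomials. These values sum to one and alternate in sign, so
$$\sum_j|c_j'|=\mathsf T_{k_1}\Big(\frac{1+\pi_*}{1-\pi_*}\Big)\to1 .$$
Thus the sum $\eta$ of their negative parts tends to zero. Writing $[x]$ for a unit mass at $x$, define the probability measures
$$\nu_0=\frac{[0]+\sum_j(c_j')^-[\pi_j]}{1+\eta},\qquad\nu_1=\frac{\sum_j(c_j')^+[\pi_j]}{1+\eta}.$$
By Lagrange interpolation, they have the same moments up to order $k_1$.

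Under prior $i$, independently for each box, draw $\pi\sim\nu_i$ and then draw the $Q$ variables $\zeta_j$ of the box as independent Bernoulli($\pi$). Within a box, all mixed moments of $\zeta$ of degree at most $k_1$ agree under the two priors.

To prove (a), condition on the design. With probability tending to one, no box contains more than twice its expected number of points. The data in a box then reduce to independent variables $\mathrm N(\zeta_j\varsigma_j,1)$, with
$$\sum_j\varsigma_j^2\le2\sigma^2a^2\omega^{-d}\le1.$$
Let $p_0,p_1$ be their mixture densities, and let $\phi_Q$ be the standard normal density on $\mathbb R^Q$. Since $\nu_0(\{0\})\ge1/2$, we have $p_0\ge\phi_Q/2$. The Hermite expansion, over multi-indices $\mathbf j$, gives
$$\int\frac{(p_1-p_0)^2}{p_0}\le2\sum_{\mathbf j}\frac{\varsigma^{2\mathbf j}}{\mathbf j!}\big(\mathsf E_1\zeta^{\mathbf j}-\mathsf E_0\zeta^{\mathbf j}\big)^2\le2\sum_{m>k_1}\frac1{m!}\le\frac2{k_1!}.$$
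The conditional Kullback–Leibler divergence for the whole sample is thus at most $2N_1/k_1!\to0$. This proves (a).

To prove (b), call a box occupied if one of its $\zeta_j$ equals 1. A box is occupied with probability at most $\eta$ under prior 0, and with probability at least $1-e^{-Q\pi_*}$ under prior 1. With probability tending to one, the occupied fraction is therefore at most $\sqrt\eta$ under prior 0 and at least $1/2$ under prior 1.

Put $\Lambda=(\sqrt\eta+e^{-A/2})^{-1/2}\to\infty$, and define $t$ by $N_1\bar\Phi(t-a)=\Lambda$. Then $t\sim\omega$ and $\bar\Phi(t)\le e^{-A/2}\bar\Phi(t-a)$.

Consider prior 0. In a box with corner $y_0$, write $Z(y)=\rho(y-y_0)Z(y_0)+Z^\circ(y)$, where $Z^\circ$ is independent of $Z(y_0)$. By (2) and the Dudley and Borell inequalities, $\omega\max|Z^\circ|$ over the box has a uniformly sub-Gaussian tail. For $t'\sim\omega$ it follows that
$$P\Big(\max_{\text{box}}|Z|>t'\Big)\le2\,\mathsf E\,\bar\Phi(t'-\max|Z^\circ|)\le2\bar\Phi(t')\,\mathsf Ee^{(t'+1)\max|Z^\circ|}\le C\bar\Phi(t').$$
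Cover $\mathcal G$ by $O(N_1)$ lattice boxes and use (13). This gives
$$1-\Gamma_{b_P}(t)\le CN_1\{\bar\Phi(t)+\sqrt\eta\,\bar\Phi(t-a)\}\le C/\Lambda\to0 .$$

Now consider prior 1. Select at least $2^{-d-1}N_1$ mutually nonadjacent occupied boxes. In each, take a grid point nearest to a peak. These points are $1/(2\omega)$-separated, and $b_P=-a+o(1/\omega)$ at each of them. For a suitable $t'=t-a+o(1/\omega)$, the event $Z(y)<-t'$ at any of them implies an exceedance.

Let $S$ count these events, so that $\mathsf ES\ge c\Lambda$. Two of the events are independent if $|y-y'|_\infty\ge2$. Otherwise, by (2), their joint probability is at most
$$\bar\Phi\Big(t'\sqrt{2/\{1+\rho(y-y')\}}\Big)\le\bar\Phi(t')\,e^{-c\omega^2|y-y'|^2}.$$
Summing over the separated points gives $\mathsf{Var}\,S\le C\,\mathsf ES$. Hence $\Gamma_{b_P}(t)\le P(S=0)\le C/\Lambda\to0$. This proves (b).

*Case 2: $\theta>1$, or $\theta=1$ with $L$ large.* Here a single hidden peak suffices, in the spirit of Low (1997). Take $a=4\omega$, and fix $w$ so small that $C_1w\le1/8$ and $128\sigma^2w^d\le1$. In this case $aw^{-s}\le c_1M_0$, so (A1) holds. Prior 0 is the point mass at $l=0$. Prior 1 puts one peak in a cube chosen uniformly among at least $cN$ cubes.

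With design probability tending to one, every peak has squared signal norm at most $2\sigma^2a^2w^d\le\frac12\log N$. The conditional $\chi^2$ divergence is then at most $CN^{-1}e^{(\log N)/2}\to0$, which proves (a).

Take $t=2\omega$. Under prior 0, a union bound gives $\Gamma_{b_P}(t)\to1$. Under prior 1, (13) gives $|b_P|\ge3\omega$ at some grid point, so $\Gamma_{b_P}(t)\to0$. This proves (b). The two cases cover all the stated values of $\theta$. $\square$

**Proof of Theorem 3.1.** Put $m_n=n/a_n^d\asymp n^{4s/(4s+3d)}$, so that $a_n^{-s}\asymp m_n^{-3/4}$. Let $D_j$ be a cube of the partition, with centre $x_j$ and probability $p_j\asymp a_n^{-d}$. For $X_i\in D_j$, let $W_i$ stack $U_i$ and $B\{a_n(X_i-x_j)\}$. By (A2) and (A5), the matrices
$$A_j=\mathsf E\{f(0|U_i,X_i)W_iW_i^\top\mid X_i\in D_j\}$$
have eigenvalues bounded away from zero and infinity.

Repeat the score argument of Lemma 4.1 in each cube, with regressors $W_i$ and weights $\mathbf 1(X_i\in D_j)/p_j$. Treat the Taylor remainder, of order $a_n^{-s}$, as the perturbation $\Delta_i$. Uniformly in $j$ and $|\vartheta|\le\omega^Cm_n^{-1/2}$, the score is
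$$\frac1{np_j}\sum_{X_i\in D_j}W_i\psi(\varepsilon_i)-A_j\vartheta+O(\omega^Cm_n^{-3/4}),$$
with probability $1-O(n^{-1})$. By convexity, the error of the fit in $D_j$ is
$$\frac1{np_j}A_j^{-1}\sum_{X_i\in D_j}W_i\psi(\varepsilon_i)+O(\omega^Cm_n^{-3/4}).$$
The average over $j$ of the leading terms is a mean of $n$ bounded, centred i.i.d. vectors. With probability $1-O(n^{-1})$, therefore,
$$|\hat\beta-\beta|\le\omega^C\big(n^{-1/2}+n^{-3s/(4s+3d)}\big)\le\delta_nn^{-c}.$$
The last inequality holds because $1/2$ and $3s/(4s+3d)$ both exceed $s/(2s+d)$.

Lemma 4.1 now applies with $\Delta_i=U_i^\top(\beta-\hat\beta)$, and the linear part changes $T_n$ by $O(n^{-c})$. The proofs of Lemma 2.1, Theorem 2.1 and Corollary 2.1 use the smoothers and $\hat\sigma$ only through Lemma 4.1, so they carry over.

For Theorem 2.2, take $\beta=0$ and let $U_i$ consist of independent random signs, independent of $(X_i,\varepsilon_i)$. The $U_i$ then carry no information about $l$, and the same two priors apply. $\square$
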